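# An Exponential Quantum Query Speedup for Double-Well Optimization via Energy Conserving Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Wang, Hayden and Blanchet introduced quantum Energy Conserving Descent (qECD) and estimated its hitting time on one-dimensional double wells. They left open its behavior in high dimension, and whether it has any advantage in query complexity. We show that the advantage can be exponential. For every $\varepsilon>0$, we construct double wells on $\mathbb R^d$ on which qECD carries a Gaussian at rest from the local minimum to the global minimum, with fidelity $1-o(1)$, using $\mathrm{poly}(d)$ queries and gates. Every classical algorithm needs $2^{(1-\varepsilon)d}$ queries to find any point below the local minimum. The best earlier separations for Hamiltonian optimizers started from an instance-independent state were $\exp(d^{\Omega(1)})$. The result follows from a universality theorem: a very small perturbation of a simple double well makes qECD execute a given $n$-qubit circuit in dimension $n+O(\sqrt n)$. Both results also hold for the time-independent Schrödinger dynamics of the quantum tunneling walk.

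## 1 Introduction

**Table 1.** Query separations for Hamiltonian optimizers in $d$ variables. The quantum cost is $\mathrm{poly}(d)$ in every row.

| Dynamics | Hamiltonian | Initial state | Classical queries |
|---|---|---|---|
| Tunneling walk [4] | static | local ground state of the instance, supplied as input | exponential |
| Hamiltonian descent [5] | time-dependent, with an auxiliary potential | independent of the instance | $\exp(d^{\Omega(1)})$ |
| Adiabatic, discrete [5, 6] | time-dependent | independent of the instance | $\exp(d^{\Omega(1)})$ |
| **qECD and tunneling walk (this paper)** | static | a fixed isotropic Gaussian | $2^{(1-\varepsilon)d}$ |

### 1.1 Background

Energy Conserving Descent (ECD) [2, 3] minimizes an objective $F$ by following a frictionless particle of mass $1/(F-F_0)$, where $F_0$ is a guess for $\min F$. Sun, Wang, Hayden and Blanchet [1] formalized a stochastic version (sECD) and a quantum version (qECD), and compared their hitting times on one-dimensional double wells. As they point out, this comparison depends on a choice of time units and is not a query separation. They name higher dimensions and query complexity as the next problems.

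The two problems are linked. In fixed dimension, grid search uses polynomially many queries whenever the domain, the gradient and the inverse accuracy are polynomially bounded. A large advantage on such landscapes requires growing dimension.

It is easy to hide a quantum speedup inside an objective and recover it with a purpose-built algorithm. The harder question is whether an unmodified optimization dynamics can outperform all classical algorithms. Liu, Su and Li [4] gave an exponential separation for the quantum tunneling walk (QTW) on a double well, but their quantum algorithm is given the ground state of the known well. Without such an input, the strongest results we know are subexponential. Leng, Wu, Wu and Zheng [5], building on [7], proved them for adiabatic optimization and for quantum Hamiltonian descent with an auxiliary potential. Zheng [6] extended the adiabatic result to the plain transverse field. Smaller separations for rotated separable objectives appear in [8].

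### 1.2 Main Results and Organization

**Theorem 1.1.** *Fix $\varepsilon>0$. For all large $d$ there is a family of double wells $F:\mathbb R^d\to\mathbb R$ with a common local minimizer $x_0$, with $F(x_0)=0$ and $-\min F\asymp d^2$, such that the following hold.*

1. *There are a guess $F_0$, a width $\sigma$ and a time $t_*$, common to the family, with this property: running qECD for time $t_*$ from the Gaussian at rest at $x_0$ and measuring the position returns $x$ with $F(x)\le\min F+1/d$, with probability $1-o(1)$. The procedure can be implemented with $\mathrm{poly}(d)$ value queries and gates.*
2. *Any randomized classical algorithm that finds $x$ with $F(x)<F(x_0)$, with probability at least $1/3$ on every member of the family, makes at least $2^{(1-\varepsilon)d}$ local queries.*

*Part 1 also holds for the QTW Hamiltonian $-h^2\Delta+F$, with a suitable $h$ and $t_*$.*

Part 2 covers stochastic gradient descent, discretizations of sECD, and methods of any order. The exponent is nearly optimal for the family, because the global minimizer is one of $2^d$ known points.

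Theorem 1.1 follows from a universality statement, Theorem 4.1. Our landscape is a quadratic bowl with one extra well, its mirror-image hill, a convex wall, and very small ripples. The mechanism has three parts.

- **The wall produces revivals.** When $F_0$ is very negative, the particle is almost free in a box. Four times per period it refocuses on the vertices of a cube, which we read as $d$ qubits.
- **The double well averages out.** Over a period, the well cancels against the hill, and the bowl essentially only changes the period.
- **The ripples accumulate.** At successive revivals they act diagonally in two complementary bases. This is enough to make a circuit drive an oscillation between the two minima.

The starting point is the observation in [1] that qECD behaves like a particle in a rigid box. The analysis there keeps the direct path between the wells, whereas our speedup comes from the reflected paths.

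Several ingredients are borrowed. Fractional revivals are well known [9] and have been proposed as logic gates [10]. Averaging over a periodic flow follows Weinstein [11]. Storing one qubit per coordinate appears in the proof that Schrödinger dynamics is BQP-hard [12]. We use Feynman's clock [13], weak couplings at the ends of a chain [14], and a diagonal penalty as in [5]. Reading the time from many identical coordinates is close to the clock of [6]. The classical hardness comes from Bansal and Sinha [15].

The landscapes are engineered, the guess $F_0$ is far below $\min F$, and the polynomials have high degree. We make no claim about typical objectives.

Section 2 fixes the model. Section 3 constructs the landscape and Section 4 analyzes qECD on it. Section 5 proves Theorem 1.1 and gives two further consequences. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Quantum ECD (qECD)

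Let $F_0<\min F$ and $V=F-F_0$. Following [1], with $\hbar=1$, qECD is the evolution $e^{-itH}$ on $L^2(\mathbb R^d)$, where
$$H=-\nabla\cdot(V\nabla)$$
is the Friedrichs extension from $C_c^\infty(\mathbb R^d)$. The Gaussian at rest at $c$ is
$$\psi_c(x)=(2\pi\sigma^2)^{-d/4}e^{-|x-c|^2/4\sigma^2}.$$

### 2.2 Queries and Circuits

A quantum *value query* evaluates $F$ in superposition, to inverse-polynomial accuracy. A classical *local query* at $x$ returns the germ of $F$ at $x$, including every derivative that exists there.

A *circuit* $\mathcal C$ on $n$ qubits is a sequence of real orthogonal one-qubit gates and *sign gates* $|y\rangle\mapsto(-1)^{f(y)}|y\rangle$. Each $f:\{0,1\}^n\to\{0,1\}$ is arbitrary and may be an oracle. The *layout* of $\mathcal C$ is its description with these functions omitted. We say that $\mathcal C$ *outputs* $a\in\{0,1\}^n$ if $\|\mathcal C|0^n\rangle-|a\rangle\|\le1/n$.

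We write $X,Y,Z$ for the Pauli matrices, and $X^I=\prod_jX_j^{I_j}$ for a bit string $I$.

### 2.3 Assumptions and Notations

As in [1], a *double well* is a $C^1$ function that has exactly two local minimizers, with different values, and grows at least like $|x|^c$ for some $c>2$.

Fix a constant $\gamma\ge2$ and let $n$ be large. Implied constants and polynomials may depend on $\gamma$, but not on the circuit. A quantity is *negligible* if it is $O(n^{-N})$ for every $N$. Error terms in vector identities are measured in norm.

We fix three smooth even functions on $\mathbb R$.

- The cutoff $\chi$ takes values in $[0,1]$, equals $1$ on $[-\frac34,\frac34]$, and is supported in $[-1,1]$.
- The ripple profile $b$ is supported in $\frac1{16}<|r|<\frac18$ and has $\int_{\mathbb R}b=1$.
- The function $\theta$ is log-concave, equals $1$ near $0$, and is positive exactly on $(-\frac1{32},\frac1{32})$. One can take the convolution of an interval indicator with a narrower log-concave bump.

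The well profile is $w(r)=\int_r^\infty2s\,\theta(s)\,ds$.

## 3 Constructing the Double Well

### 3.1 Setup and Main Result

Let $\mathcal C$ have an even number $T$ of gates, with $2\le T\le n^\gamma$, and let $a\in\{0,1\}^n$. Put $M=2T+1$. We use one coordinate for each of the following bits:

- $n$ data bits and one spare bit;
- $\lceil3\log_2M\rceil+1$ clock bits and one parity bit;
- $m$ *flag* bits, for any $m$ with $\sqrt n\le m\le2\sqrt n$.

Thus $d=n+O(\sqrt n)$. To each $z\in\{0,1\}^d$ we attach the *site* $c_z=\frac14(2z-\mathbf 1)$.

Lemma 3.2 below supplies heights $D(z)\in[-1,1]$ and a label $z_*\ne0$ whose data bits are $a$ and whose flag bits are zero. Put
$$x_0=c_0,\qquad x_*=c_{z_*},\qquad \tilde x=x_*+d^{-2}(x_*-x_0),\qquad\eta=n^{-\gamma}.$$
For a wall strength $\Gamma>0$, the objective is
$$F(x)=|x-x_0|^2+G(x)+\eta U(x)+\Gamma W(x),\tag{3.1}$$
where
$$G(x)=d^2\big[w(|x+\tilde x|)-w(|x-\tilde x|)\big],$$
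$$U(x)=\sum_zD(z)\,b(|x-c_z|),\qquad W(x)=\sum_j\big(|x_j|-\tfrac\pi2\big)_+^4 .$$
The odd function $G$ consists of the well and the hill. The terms of $U$ have disjoint supports, so $\|\eta U\|_{C^r}=O(n^{-\gamma})$ for each fixed $r$.

**Proposition 3.1.** *The function $F$ is a double well with local minimizer $x_0$ and global minimizer $x_*$. Moreover, $F(x_0)=0$ and $-F(x_*)\asymp d^2$, and $F(x)<0$ implies $|x-x_*|<1/16$. On a ball of constant radius about $x_*$,*
$$F(x)-F(x_*)=(1+d^2)|x-x_*|^2 .$$
*The functions $F$ and $F-\eta U$ have the same critical points and agree near each of them.*

### 3.2 Embedded Two-State System

Regard $D$ as a diagonal matrix on $d$ qubits, and define
$$S=\big(e^{-i\pi/4}e^{-i\pi X/4}\big)^{\otimes d},\qquad \bar D=\sum_{r=0}^3S^{-r}DS^r,\qquad\mu=n^{-5}M^{-6}.$$
Section 4 shows that $\bar D$ governs the slow motion of qECD. We choose $D$ so that $\bar D$ has two approximate eigenvectors that link the minima.

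**Lemma 3.2.** *One can choose $D$ and $z_*$ so that the following hold.*

1. *The label $z_*$ is determined by $a$ and the layout. Each value $D(z)$ can be computed in polynomial time from the layout and at most one value of one sign function.*
2. *If $\mathcal C$ outputs $a$, there are a sign $\varsigma$ and unit vectors $v_\pm$, supported on strings with zero flags, such that*
$$v_\pm=\frac{|0\rangle\pm\varsigma|z_*\rangle}{\sqrt2}+O(1/n),\qquad\bar Dv_\pm=\pm\mu v_\pm+O(\mu/n).$$

## 4 Analyzing Quantum ECD

### 4.1 Setup and Main Result

Set
$$\sigma=\eta\mu n^{-11},\qquad E=\frac d{4\sigma^2},\qquad\nu=\frac{\sqrt d}{8\pi\sigma},\qquad\omega=\eta\mu\nu\asymp n^{23/2}.$$
We parametrize the guess as $F_0=\bar F-\Lambda$, where $\bar F=d(\frac{\pi^2}{12}+\frac1{16})$.

**Theorem 4.1 (Universality).** *Suppose that $\mathcal C$ outputs $a$. Take $\Lambda$ to be a sufficiently large polynomial in $n$, and then take $\Gamma$ to be a sufficiently large polynomial in $n$. Then*
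$$e^{-itH}\psi_{x_0}=\cos(\omega t)\,\psi_{x_0}-i\varsigma\sin(\omega t)\,\psi_{x_*}+O(n^{-1/20})$$
*for every $t\in[0,\pi/\omega]$ with $\operatorname{dist}(\Lambda t,2\pi\mathbb Z)\le1/(nE)$.*

In the proof we replace the Gaussian by a nearby profile with compact support and mean zero. Let $g(s)=(2\pi)^{-1/4}e^{-s^2/4}$. Let $\varphi$ be the $L^2$ normalization of $(g(s)-cn^{-4})\chi(s/n^4)$, with $c=O(1)$ chosen so that $\int\varphi=0$. Then
$$\|\varphi-g\|_{H^N}=O(n^{-2})\quad\text{for each fixed }N.\tag{4.1}$$
Put $\varphi_\sigma(s)=\sigma^{-1/2}\varphi(s/\sigma)$ and $\phi=\varphi_\sigma^{\otimes d}$. By (4.1), $\phi$ is within $O(1/n)$ of the centered Gaussian.

If $f$ is even in each coordinate and supported in $[-\frac15,\frac15]^d$, we write
$$v\otimes f=\sum_zv_z\,f(\cdot-c_z),\qquad v\in\mathbb C^{2^d}.$$
The summands have disjoint supports, so $\|v\otimes f\|=\|v\|\,\|f\|$.

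### 4.2 Reduction to a Box

Let $Q=(-\frac\pi2,\frac\pi2)^d$, and let $L=-\Delta$ on $Q$ with Dirichlet conditions. For a real function $A$, write $K_A=-\nabla\cdot(A\nabla)$. The Dirichlet version of $H$ on $Q$ is
$$H_Q=\Lambda L+K,\qquad K=K_{F-\bar F}.$$
Since $L\ge1$, we have $\|Kf\|\le\alpha\|Lf\|$ with $\alpha=O(d^2)$. We take $\Lambda\ge2\alpha+2$, and large enough that $V-\Gamma W\ge1$ on $\mathbb R^d$. By the Kato–Rellich theorem, $H_Q$ is self-adjoint on the domain of $L$, and
$$\tfrac12\Lambda\|Lf\|\le\|H_Qf\|\le\tfrac32\Lambda\|Lf\|.\tag{4.2}$$
Let $P=O(\Lambda+d^2)$ bound $V-\Gamma W$ and its gradient on $2Q$.

**Lemma 4.2.** *For $\Psi\in C_c^\infty(Q)$ and $t\ge0$,*
$$\|e^{-itH}\Psi-e^{-itH_Q}\Psi\|\lesssim\sqrt d\,P\,\Gamma^{-1/8}\big(\|H_Q\Psi\|+t\|H_Q^2\Psi\|\big).$$

### 4.3 Energy-domain Analysis

The eigenfunctions of $L$ are $e_k(x)=\prod_j\sqrt{2/\pi}\,\sin\big(k_j(x_j+\frac\pi2)\big)$, with integers $k_j\ge1$ and eigenvalues $|k|^2$. The reflection $R_j$ in coordinate $j$ multiplies $e_k$ by $(-1)^{k_j+1}$. An even square is $0$ modulo $4$ and an odd square is $1$, so
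$$e^{-2\pi iL}=1,\qquad e^{-i\pi L}=(-1)^dR_1\cdots R_d,\qquad\mathcal S:=e^{-i\pi L/2}=\prod_je^{-i\pi/4}e^{-i\pi R_j/4}.\tag{4.3}$$
In particular, $\mathcal S(v\otimes f)=Sv\otimes f$. Define the average over one period,
$$\bar K_A=\frac1{2\pi}\int_0^{2\pi}e^{itL}K_Ae^{-itL}\,dt.$$
The bowl, the well and the hill are much larger than the ripples. Their average, however, is small compared with $\omega$.

**Lemma 4.3.** *For every unit vector $v$, $\|\bar K_{F-\bar F-\eta U}(v\otimes\phi)\|=O(n^{10})$.*

### 4.4 Time-domain Analysis

Let $t_1=\sigma n^{-1/10}$, and let $\mathcal B$ be the union of the balls of radius $1/8$ about the sites. Let $\phi_t=e^{it\Delta}\phi$ be the free evolution on $\mathbb R^d$, and put $\tilde\phi_t=\phi_t\prod_j\chi(5x_j)$.

Until time $t_1$, the packets at different sites evolve separately. After $t_1$, the flags keep the particle away from the ripples until the next revival.

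**Lemma 4.4.** *For unit $v$ and $|t|\le t_1$, the difference $e^{-itL}(v\otimes\phi)-v\otimes\tilde\phi_t$ is negligible.*

**Lemma 4.5.** *For unit $v$ with zero flags and $t_1\le|t|\le\pi/4$, the vector $\mathbf 1_{\mathcal B}\,e^{-itL}(v\otimes\phi)$ is negligible.*

**Proposition 4.6.** *For unit $v$ with zero flags, up to a negligible error,*
$$\bar K_U(v\otimes\phi)=\nu\,\bar Dv\otimes\phi+O\big(n^{-1/10}\nu\,\|\bar Dv\|\big).$$

The error is proportional to $\|\bar Dv\|$, which is only about $\mu$ for $v=v_\pm$. For this reason $\sqrt n$ flags suffice for a circuit of any polynomial length.

### 4.5 Hitting Time and Query Cost

The last ingredient of Theorem 4.1 passes from the average $\bar K=\bar K_{F-\bar F}$ to the true evolution.

**Lemma 4.7.** *Let $\Psi$ be a unit vector in the domain of $L$, with $\|(\bar K-\lambda)\Psi\|\le\delta$ for some real $\lambda$. Put $\rho=\alpha\|L\Psi\|+|\lambda|$. For $t\ge0$,*
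$$\big\|e^{-itH_Q}\Psi-e^{-it(\Lambda L+\lambda)}\Psi\big\|^2\lesssim t\delta+\frac{\rho+t\rho^2}\Lambda .$$

Evolution time depends on units, so we measure cost in queries and gates.

**Proposition 4.8.** *For $t\le\mathrm{poly}(n)$, the density $|e^{-itH}\psi_{x_0}|^2$ can be sampled to total variation error $O(1/n)$ with $\mathrm{poly}(n)$ value queries and gates.*

**Corollary 4.9.** *In the setting of Theorem 4.1, call a measured position $x$ a hit if $F(x)\le\min F+1/d$.*

1. *If $\Lambda$ is an integer multiple of $4\omega$, a measurement at time $t_*=\pi/(2\omega)$ is a hit with probability $1-o(1)$.*
2. *Without this condition, a measurement at a uniformly random time in $[0,\pi/\omega]$ is a hit with probability $\gtrsim1/(nE)$. Hence the randomized protocol of [1] also has polynomial expected cost.*

**Theorem 4.10.** *Theorem 4.1, Proposition 4.8 and Corollary 4.9 also hold for $H=-\Lambda\Delta+F$, up to a global phase and with $\omega$ replaced by $\omega/E$.*

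## 5 Comparison with Classical Algorithms

### 5.1 Setup and Configuration

Let $\mathsf H$ be the Hadamard transform on $\ell$ qubits. For a tuple $f=(f_1,\dots,f_k)$ of functions $\{0,1\}^\ell\to\{\pm1\}$, put
$$\mathcal A_f=\mathsf H\operatorname{diag}(f_k)\,\mathsf H\cdots\mathsf H\operatorname{diag}(f_1)\,\mathsf H,\qquad\operatorname{forr}(f)=\langle0|\mathcal A_f|0\rangle .$$
This is the $k$-fold Forrelation of Aaronson and Ambainis [16]. We use two published results.

**Theorem 5.1** (Bansal and Sinha [15, Section 3])**.** *Fix $k\ge3$. There are a constant $\delta>0$ and, for each large $\ell$, a distribution $\mathcal D$ on tuples $f$ with the following properties. First, $\mathbb P_{\mathcal D}[\operatorname{forr}(f)\ge\delta]\ge\delta$. Second, every randomized decision tree of depth at most $2^{(1-2/k)\ell}$ has acceptance probabilities under $\mathcal D$ and under the uniform distribution that differ by $o(1)$.*

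**Theorem 5.2** (Fixed-point amplitude amplification [17, Theorem 27])**.** *Let $\mathcal A$ be a unitary with $\langle a|\mathcal A|0\rangle\ge\delta>0$. A circuit with one ancilla maps $|0\rangle|0\rangle$ to within $\epsilon$ of $|a\rangle|0\rangle$. It uses $O(\delta^{-1}\log\epsilon^{-1})$ applications of $\mathcal A$, $\mathcal A^\dagger$, NOT gates controlled on $|a\rangle$ or $|0\rangle$, and one-qubit gates $e^{i\beta Z}$. The angles depend only on $\delta$ and $\epsilon$.*

Fix $k\ge3$ with $k>2/\varepsilon$. Given $d$, put $n=d-\lceil\frac32\sqrt d\,\rceil$ and $\ell=n-2$. For $a\in\{0,1\}^\ell$, let $f^a$ be $f$ with $f_k(y)$ multiplied by $(-1)^{a\cdot y}$. Then
$$\langle a|\mathcal A_{f^a}|0\rangle=\operatorname{forr}(f).$$

Apply Theorem 5.2 to $\mathcal A_{f^a}$ with $\epsilon=1/n$. A controlled NOT is a sign gate between two Hadamard gates. We store real and imaginary parts in one more qubit, so that $e^{i\beta Z}$ becomes a rotation of that qubit between two controlled-$Z$ gates.

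The result is a circuit on $n$ qubits, in the sense of Section 2.2, with $O(n\log n)$ gates. Its layout does not depend on $(f,a)$. It outputs $(a,0,0)$ whenever $\operatorname{forr}(f)\ge\delta$. Pad it to even length, and let $F_{f,a}$ be the objective (3.1), with all remaining coordinates used as flags. Our family is
$$\{F_{f,a}:\operatorname{forr}(f)\ge\delta,\ a\in\{0,1\}^\ell\}.$$

### 5.2 The Query Separation

*Proof of Theorem 1.1.* The landscape properties are Proposition 3.1. Part 1 is Corollary 4.9 together with Proposition 4.8. The QTW statement is Theorem 4.10 with $h^2=\Lambda$, where we take $\Gamma$ large enough for both dynamics.

For part 2, the germ of $F_{f,a}$ at a point depends only on the value $D(z)$ at a nearest site $c_z$, and on whether $z$ or its complement is $z_*$. By Lemma 3.2, a local query can therefore be answered with at most one bit of $f^a$ and three tests of the form "is $y=a$?". By Proposition 3.1, any point with $F_{f,a}<0$ reveals $a$.

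Suppose an algorithm succeeds with $q\le2^{(1-2/k)\ell}$ queries. We build a decision tree on input $f$ as follows. Draw $a$ uniformly, run the algorithm on $F_{f,a}$ for at most $q$ queries, and accept if the site nearest to its answer encodes $a$. This makes sense for every $f$, and reads at most $q$ bits of $f$.

Under $\mathcal D$, the tree accepts with probability at least $\delta/3$. Under the uniform distribution, $f^a$ is independent of $a$, so the algorithm learns about $a$ only through the tests. The tree then accepts with probability at most $(3q+1)/2^\ell=o(1)$. This contradicts Theorem 5.1. Finally, $2^{(1-2/k)\ell}\ge2^{(1-\varepsilon)d}$ for large $d$. ∎

### 5.3 Further Consequences

The universality theorem also applies without an oracle.

**Corollary 5.3.** *Consider a search problem that is solvable in quantum polynomial time, and whose solution is unique and classically checkable in polynomial time. Each instance reduces to a double well that can be evaluated classically, to inverse-polynomial accuracy, in polynomial time. qECD minimizes this double well at polynomial cost, and any point below the local minimum reveals the solution. In particular, a classical polynomial-time method that matched qECD on these objectives would factor integers.*

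The one-dimensional hitting-time bounds of [1] depend continuously on $V$. In high dimension, the cost is unstable even in $C^r$.

**Corollary 5.4.** *Delete the ripples from the family of Theorem 1.1. Each objective changes by $O(d^{-\gamma})$ in every fixed $C^r$ norm, and does not change near any critical point. On the new family, every quantum algorithm needs $2^{(1/2-o(1))d}$ value queries to find a point below the local minimum with constant probability.*

## 6 Future Directions

**Landscape Generalizations.** The proof needs a nearly periodic unperturbed evolution, which we obtain from a box and a large under-guessing error. We do not know whether a similar separation holds on comparably simple landscapes when $F_0$ is close to $\min F$. Corollary 5.4 shows that critical values and Hessians cannot determine the cost of qECD in high dimension. A positive theory for natural objectives will need hypotheses of another kind.

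**Algorithmic Considerations.** We have not tried to reduce the polynomial cost. Higher fractional revivals place more than two sites in each coordinate, and might raise the classical bound to $d^{\Omega(d)}$.

## A Proofs of Results in Section 3

*Proof of Proposition 3.1.* The function $F$ is $C^3$ and has quartic growth. The Hessian of $F-G$ is at least $2-O(\eta)>0$, and $F-G$ vanishes together with its gradient at $x_0$. So $F-G\ge0$, and $x_0$ is its only critical point.

The support of $G$ lies in the open balls of radius $1/16$ about the sites $\pm x_*$. Neither site is $x_0$, and $U=W=0$ on both balls. It remains to study $|x-x_0|^2+G$ there.

In the well, write $x=\tilde x+re$ with $|e|=1$ and $r<1/32$. Then
$$\tfrac12\nabla F=\tilde x-x_0+r\big(1+d^2\theta(r)\big)e.$$
At a critical point, $e$ points toward $x_0$ and $r(1+d^2\theta(r))=\varrho$, where $\varrho=|\tilde x-x_0|\ge1/2$. Equivalently,
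$$\log\big(d^2\theta(r)\big)+\log r-\log(\varrho-r)=0 .$$
The left side is strictly concave on $(0,1/32)$ and tends to $-\infty$ at both ends. It crosses zero upward at $r=|x_*-x_0|/d^2$, where $\theta=1$. This root is the point $x_*$, near which the Hessian is $2(1+d^2)$ times the identity. There is exactly one other root. It is a downward crossing, so the radial second derivative of $F$ is negative there.

On the hill, write $x=-\tilde x+re$. A critical point requires $r|1-d^2\theta(r)|=|\tilde x+x_0|$. The right side is at least $1/2$, because of the flag coordinates. Hence $d^2\theta(r)>1$, and the transverse Hessian eigenvalue $2(1-d^2\theta(r))$ is negative.

So $x_0$ and $x_*$ are the only local minimizers. Finally, $F(x_*)=-d^2w(0)+O(d)$, and $F\ge0$ outside the well. The same argument applies with $\eta=0$, and $U$ vanishes near all the critical points. ∎

*Proof of Lemma 3.2.* **Step 1: gates as projected bit flips.** Give the spare bit index $0$. For $0\le l\le M$ we define a diagonal projector $\Pi_l$ on the spare and data bits. For $1\le l\le M$ we define a real combination $B_l$ of $X$-strings. When $l$ is even or $l=M$, the projector $\Pi_l$ imposes $y_0=0$. Gate number $i$ determines the following data.

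| Gate | $\Pi_{2i-1}$ imposes | $B_{2i-1}$ | $B_{2i}$ |
|---|---|---|---|
| $\mathsf G$ on qubit $j$ | $y_j=0$ | $1+X_jX_0$ | $\sum_{r,s\in\{0,1\}}\mathsf G_{rs}X_j^rX_0^s$ |
| sign gate $f$ | $y_0=f(y_1,\dots,y_n)$ | $1+X_0$ | $1-X_0$ |

Put $B_M=1$. In the first row, the first step moves bit $j$ to the spare position, and the second moves it back while applying $\mathsf G$. In the second row, the first step writes $f$ in the spare bit, and the second erases it with sign $(-1)^f$.

Thus $\Pi_lB_l$ maps the range of $\Pi_{l-1}$ isometrically onto the range of $\Pi_l$. Since $B_l$ is symmetric, the inverse map is $\Pi_{l-1}B_l$. The composition of all $M$ steps is $\mathcal C$.

**Step 2: the clock.** Choose clock labels $\kappa_0=0,\kappa_1,\dots,\kappa_M$ whose pairwise sums modulo $2$ are distinct and nonzero. A greedy choice works, because each new label must avoid at most $M^3$ sums of three earlier labels. Let $p=1/(nM)$. Put $p_1=p_M=p$, and $p_l=1$ for $1<l<M$. Define
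$$\Pi=\sum_l\Pi_l\otimes|\kappa_l\rangle\langle\kappa_l|,\qquad B=\sum_lp_l\,B_l\otimes X^{\kappa_{l-1}\oplus\kappa_l}=\sum_I\beta_IX^I .$$
The coefficients $\beta_I$ are real and depend only on the layout, and $\sum_I|\beta_I|\le4M$.

Let $\xi_l$ be the state after $l$ steps, starting from the zero string, tensored with $|\kappa_l\rangle$. These vectors are orthonormal. By Step 1 and the choice of labels,
$$\Pi B\xi_l=p_l\xi_{l-1}+p_{l+1}\xi_{l+1},$$
with the missing term omitted at each end. Put
$$u=\xi_0+p\sum_{j=1}^T(-1)^j\xi_{2j},\qquad u'=\xi_M+p\sum_{j=1}^T(-1)^j\xi_{M-2j}.$$
The sums telescope. Since $T$ is even, $\Pi Bu=p^2\xi_M$ and $\Pi Bu'=p^2\xi_0$. So the vectors $u_\pm=(u\pm u')/\sqrt2$ satisfy
$$u_\pm=\frac{\xi_0\pm\xi_M}{\sqrt2}+O(1/n),\qquad\Pi Bu_\pm=\pm p^2u_\pm+O(p^2/n).$$

**Step 3: the penalty.** Let $J=n^3M^4$, so that $p^2/J=\mu$ and $M^2/J^2=\mu/n$. Put
$$\mathsf h=1-\Pi+B/J,\qquad\hat u_\pm=u_\pm-J^{-1}(1-\Pi)Bu_\pm .$$
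Since $\Pi u_\pm=u_\pm$,
$$\mathsf h\hat u_\pm=J^{-1}\Pi Bu_\pm-J^{-2}B(1-\Pi)Bu_\pm=\pm\mu\hat u_\pm+O(\mu/n).$$

**Step 4: the heights.** Write $I^+$ for the string $I$ with its parity appended. Let $P_0$ and $P_1$ project the flags onto $0^m$ and $1^m$. With $\Pi$ ignoring the parity bit, define
$$D=(1-\Pi)\otimes P_0+\frac1{2J}\sum_I\beta_IZ^{I^+}\otimes(1-P_0-P_1).$$
Then $|D(z)|\le1$. Let $z_*$ have spare bit $0$, data bits $a$, clock bits $\kappa_M$, the corresponding parity bit, and zero flags. Part 1 follows.

Define the isometry $\mathcal E|y\rangle=i^{|y^+|}|y^+,0^m\rangle$, where $|\cdot|$ is Hamming weight. The matrix $Y$ exchanges $|0\rangle$ and $i|1\rangle$, so $Y^{I^+}\mathcal E=\mathcal EX^I$. We evaluate the four terms $S^{-r}DS^r\mathcal E$.

- For $r=0$, the flags are $0^m$, and we get $\mathcal E(1-\Pi)$.
- For $r=2$, the flags have moved to $1^m$, and we get $0$.
- For $r=1,3$, the flags have amplitude of modulus $2^{-m/2}$ on each of $0^m$ and $1^m$. Also $S^{-r}Z_jS^r=\pm Y_j$, with the same sign for all $j$, and $|I^+|$ is even. So each term is $\mathcal EB/(2J)+O(2^{-m/2})$.

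Hence $\bar D\mathcal E-\mathcal E\mathsf h$ is negligible. Let $v_\pm$ be the normalization of $\mathcal E\hat u_\pm$, and let $\varsigma=i^{|z_*|}=\pm1$. We have $\mathcal E\xi_0=|0\rangle$. If $\mathcal C$ outputs $a$, then $\mathcal E\xi_M=\varsigma|z_*\rangle+O(1/n)$. This gives part 2. ∎

## B Proofs of Results in Sections 4.2 and 4.3

We first convert closeness of inverses into closeness of dynamics. When an operator acts on a closed subspace of $L^2(\mathbb R^d)$, we extend its inverse and its propagator by zero.

**Lemma B.1.** *Let $H'$ be self-adjoint with bounded inverse on a closed subspace, and suppose $\|H'^{-1}-H_Q^{-1}\|\le\epsilon$. For $\Psi\in C_c^\infty(Q)$ and $t\ge0$,*
$$\|e^{-itH'}\Psi-e^{-itH_Q}\Psi\|\le\epsilon\big(2\|H_Q\Psi\|+t\|H_Q^2\Psi\|\big).$$

*Proof.* Let $\psi(t)=e^{-itH_Q}\Psi$ and $\xi(t)=H'^{-1}H_Q\psi(t)$. Then $\|\xi(t)-\psi(t)\|\le\epsilon\|H_Q\Psi\|$ for all $t$. The defect $i\dot\xi-H'\xi$ is the projection of $(H'^{-1}-H_Q^{-1})H_Q^2\psi$ onto the subspace. Its norm is at most $\epsilon\|H_Q^2\Psi\|$, and Duhamel's formula gives the claim. ∎

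*Proof of Lemma 4.2.* Put $\delta=\Gamma^{-1/8}$ and $\epsilon=\sqrt d\,P\delta$. Since $H_Q\ge1$, the claim is trivial unless $\epsilon$ is small. Let $q(u)=\int V|\nabla u|^2$, and take $u\in C_c^\infty(\mathbb R^d)$ with $q(u)\le1$. We approximate $u$ by a function in $H_0^1(Q)$.

On $\mathcal O=\mathbb R^d\setminus(1+\delta)Q$ we have $W\ge(\delta\|x\|_\infty/2)^4\ge\delta^4|x|^2/(16d)$. Integrating $\partial_r(|u|^2r^d)$ along a ray from the origin gives
$$d\int_{r_0}^\infty|u|^2r^{d-1}\,dr\le2\int_{r_0}^\infty|u|\,|\partial_ru|\,r^d\,dr .$$
By Cauchy–Schwarz, for $d\ge64$,
$$\int_{\mathcal O}|u|^2\le\frac4{d^2}\int_{\mathcal O}|x|^2|\nabla u|^2\le\frac{64}{d\,\Gamma\delta^4}\le\delta^4.\tag{B.1}$$

Let $u_1$ be $u$ times a $\delta^{-1}$-Lipschitz cutoff that equals $1$ on $(1+\delta)Q$ and $0$ outside $(1+2\delta)Q$. Write $V_1=V-\Gamma W$. By (B.1),
$$\|u-u_1\|\le\delta^2,\qquad\|V_1^{1/2}\nabla u_1\|\le1+\sqrt P\,\delta .$$
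Let $u_2(x)=u_1((1+2\delta)x)$, which lies in $H_0^1(Q)$. Then
$$q(u_2)=(1+2\delta)^{2-d}\int V_1\Big(\frac x{1+2\delta}\Big)|\nabla u_1|^2\,dx\le1+O(\epsilon),$$
because $V_1\ge1$ and the dilation moves points by $O(\sqrt d\,\delta)$. Differentiating $u_1(\lambda x)$ in $\lambda$ gives $\|u_2-u_1\|\lesssim\sqrt d\,\delta\|\nabla u_1\|\lesssim\epsilon$.

In particular $\|u\|=O(1)$, so $H$ has a bounded inverse. For unit $f$,
$$\langle f,H^{-1}f\rangle^{1/2}=\sup_{q(u)\le1}|\langle f,u\rangle| .$$
The same supremum over $H_0^1(Q)$ equals $\langle f,H_Q^{-1}f\rangle^{1/2}\le1$. By the approximation above, the two suprema differ by $O(\epsilon)$. Hence $\|H^{-1}-H_Q^{-1}\|=O(\epsilon)$, and Lemma B.1 applies. ∎

*Proof of Lemma 4.3.* On $Q$,
$$F-\bar F-\eta U=\Big(|x|^2-\frac{\pi^2d}{12}\Big)+\big(G-2x\cdot x_0\big).$$
If $A$ is odd, then $K_A$ anticommutes with $e^{-i\pi L}$ by (4.3), so $\bar K_A=0$. This disposes of the second bracket.

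Averaging keeps exactly the matrix elements between $e_k$ and $e_{k'}$ with $|k|=|k'|$. For such a pair,
$$\nabla e_k\cdot\nabla e_{k'}=\tfrac12\Delta(e_ke_{k'})+|k|^2e_ke_{k'},$$
and $e_ke_{k'}$ vanishes to second order on $\partial Q$. Therefore
$$\langle e_k,K_{|x|^2}e_{k'}\rangle=\int_Q\big(d+|k|^2|x|^2\big)e_ke_{k'} .$$
The integral $\int x_j^2e_ke_{k'}$ vanishes unless $k$ and $k'$ agree outside coordinate $j$, which forces $k=k'$. In that case it equals $\pi^2/12-1/(2k_j^2)$. With $L_j=-\partial_j^2$, we obtain
$$\bar K_{F-\bar F-\eta U}=d-\frac12\sum_jLL_j^{-1}.$$

Since $\varphi$ is even and has integral zero, $\varphi=\zeta''$ for an even function $\zeta$ supported in $[-n^4,n^4]$. The Poincaré inequality gives $\|\zeta\|\le n^8$. The operator $L_j^{-1}$ replaces the $j$th factor $\varphi_\sigma$ of $\phi$ by $-\sigma^2\zeta_\sigma$. Hence $\|LL_j^{-1}(v\otimes\phi)\|=O(dn^8)$. Summing over $j$ gives $O(n^{10})$. ∎

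## C Proofs of Results in Section 4.4

*Proof of Lemma 4.4.* We have $e^{-it\Delta}x_je^{it\Delta}=x_j-2it\partial_j$. So for each fixed $N$,
$$\|x_j^N\phi_t\|=\|(s-2it\partial_s)^N\varphi_\sigma\|\lesssim\big(\sigma n^4+|t|/\sigma\big)^N\lesssim n^{-N/10}.$$
The same bound holds for $\sigma\partial_j\phi_t$. Hence $\phi_t$ and $\partial_j\phi_t$ are negligible on $\{|x_j|>1/8\}$.

The defect $(i\partial_t-L)(v\otimes\tilde\phi_t)$ is a sum of $O(d)$ terms, each containing a derivative of some $\chi(5x_j)$. It is therefore negligible. Since $\tilde\phi_0=\phi$, Duhamel's formula gives the claim. ∎

*Proof of Lemma 4.5.* Under the density $|e^{-itL}(v\otimes\phi)|^2$, the flag coordinates are independent and identically distributed. Each arises from the one-dimensional state $\varphi_\sigma(x+\frac14)$. We bound $\mathbb E\cos2x$ for one flag.

At a cost of $O(n^{-2})$, replace this state by the Gaussian together with its Dirichlet mirror images. With $u_0=\frac\pi2-\frac14$, the sine coefficients of the new state are
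$$a_k=\sqrt{2/\pi}\,(8\pi\sigma^2)^{1/4}e^{-\sigma^2k^2}\sin(ku_0).$$
We use this formula for all $k\in\mathbb Z$. For $k,k'\ge1$,
$$\langle e_k,\cos(2x)e_{k'}\rangle=\tfrac12\mathbf 1_{k+k'=2}-\tfrac12\mathbf 1_{|k-k'|=2}.$$
The expectation of $\cos2x$ at time $t$ is therefore
$$-\frac12\sum_{l\in\mathbb Z}a_{l-1}a_{l+1}\cos4lt=e^{-2\sigma^2}\sigma\sqrt{\tfrac2\pi}\sum_{l\in\mathbb Z}e^{-2\sigma^2l^2}\big(\cos\tfrac12+\cos2lu_0\big)\cos4lt .$$
By Poisson summation, with $\vartheta(s)=\sum_{l\in\mathbb Z}e^{-(s-2\pi l)^2/8\sigma^2}$, this equals
$$e^{-2\sigma^2}\Big[\cos(\tfrac12)\,\vartheta(4t)+\tfrac12\vartheta(4t-2u_0)+\tfrac12\vartheta(4t+2u_0)\Big].$$

The three terms peak at $4t=0$ and $4t=\pm(\pi-\frac12)$ modulo $2\pi$. So at any time, all but one of them are negligible. For $t_1\le|t|\le\pi/4$ we have $\vartheta(4t)\le\exp(-2n^{-1/5})$, up to a negligible error. Since $\cos\frac12>0.87$, it follows that for large $n$,
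$$\mathbb E\cos2x\le\cos\tfrac12-n^{-1/5}.$$

On $\mathcal B$, by Cauchy–Schwarz, the average of $\cos2x_j$ over the flags is at least $\cos\frac12-1/(4\sqrt m)$. This is at least $\cos\frac12-\frac14n^{-1/5}$. Hoeffding's inequality bounds the probability of $\mathcal B$ by $\exp(-mn^{-2/5}/4)\le\exp(-n^{1/10}/4)$. ∎

*Proof of Proposition 4.6.* Splitting the period into quarters gives
$$\bar K_U=\frac1{2\pi}\int_{-\pi/4}^{\pi/4}e^{itL}\mathcal Ke^{-itL}\,dt,\qquad\mathcal K=\sum_{r=0}^3\mathcal S^{-r}K_U\mathcal S^r .$$
Write $K_b$ for the operator with coefficient $b(|x|)$. Then $K_U(v\otimes f)=Dv\otimes K_bf$, and so
$$\mathcal K(v\otimes f)=\bar Dv\otimes K_bf.\tag{C.1}$$

**Negligible terms.** Suppose that $\|L^2f\|\le\mathrm{poly}(n)$ and that $\mathbf 1_{\mathcal B}f$ is negligible. The sine expansion bounds every derivative of $f$ of order at most four by $\|L^2f\|$. Hence
$$\|K_Uf\|^2=\langle K_U^2f,\mathbf 1_{\mathcal B}f\rangle$$
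is negligible. Since $\mathcal S$ commutes with $L$ and with $\mathbf 1_{\mathcal B}$, the vector $\mathcal Kf$ is negligible too.

By Lemma 4.5, we may therefore discard the times $|t|\ge t_1$. By Lemma 4.4, we may replace $e^{-itL}(v\otimes\phi)$ by $v\otimes\tilde\phi_t$ at the remaining times.

**One passage through a ripple.** In the momentum distribution of $\phi$, the quantity $\sigma^2|p|^2$ is a sum of $d$ independent variables. By (4.1), each has mean $\frac14+O(n^{-2})$ and bounded variance. Thus
$$\|(-\Delta-E)\phi_t\|=O(E/\sqrt d),\qquad\|\nabla\phi_t\|=O(\sqrt E).$$

The freely evolved Gaussian has variance $\sigma^2+t^2/\sigma^2$ in each coordinate. Put $r_t^2=d(\sigma^2+t^2/\sigma^2)$. In that state, $|x|^2/r_t^2$ has mean $1$ and variance $2/d$. Also,
$$|b(s)-b(r)|\lesssim|s^2/r^2-1|\qquad\text{for all }s\ge0,\ r>0.$$
For $r\le1$ this follows from the Lipschitz bound, and for $r>1$ from the support of $b$. Since $\phi_t$ is within $O(1/n)$ of the evolved Gaussian,
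$$\big\|\big(b(|x|)-b(r_t)\big)\phi_t\big\|=O(1/\sqrt d).$$
Using $K_b=-b\Delta-\nabla b\cdot\nabla$, we conclude that for $|t|\le t_1$,
$$K_b\tilde\phi_t=K_b\phi_t=E\,b(r_t)\,\tilde\phi_t+O(E/\sqrt d).\tag{C.2}$$

**Integration.** Combine (C.1) and (C.2), and apply Lemma 4.4 to $\bar Dv$. Up to a negligible error,
$$e^{itL}\mathcal Ke^{-itL}(v\otimes\phi)=E\,b(r_t)\,\bar Dv\otimes\phi+O\big(\|\bar Dv\|\,E/\sqrt d\big).$$
The substitution $s=\sqrt d\,t/\sigma$ gives
$$\int_{-t_1}^{t_1}b(r_t)\,dt=\frac\sigma{\sqrt d}\big(1+O(\sigma\sqrt d)\big).$$
Finally, $E\sigma/(2\pi\sqrt d)=\nu$ and $t_1E/\sqrt d=O(n^{-1/10}\nu)$. ∎

## D Proofs of Theorem 4.1 and Results in Section 4.5

*Proof of Lemma 4.7.* Put
$$K(s)=e^{isL}Ke^{-isL},\qquad\xi(t)=e^{it(\Lambda L+\lambda)}e^{-itH_Q}\Psi .$$
Then $i\dot\xi=(K(\Lambda t)-\lambda)\xi$. By (4.2), $\|L\xi\|\le3\|L\Psi\|$, so $\|\dot\xi\|\le3\rho$.

Let $\mathcal Z(t)=\int_0^t(K(\Lambda s)-\bar K)\Psi\,ds$. The integral over each period vanishes, so $\|\mathcal Z\|\le4\pi\rho/\Lambda$. By the symmetry of $K$,
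$$i\frac d{dt}\langle\Psi,\xi\rangle=\langle(\bar K-\lambda)\Psi,\xi\rangle+\langle\dot{\mathcal Z},\xi\rangle .$$
Integrating, and treating the last term by parts, gives
$$|\langle\Psi,\xi(t)\rangle-1|\le t\delta+\frac{4\pi\rho}\Lambda(1+3t\rho).$$
The claim follows from $\|\xi-\Psi\|^2\le2|\langle\Psi,\xi\rangle-1|$. ∎

*Proof of Theorem 4.1.* Let $\Psi_\pm=v_\pm\otimes\phi$. By Lemma 3.2, Lemma 4.3 and Proposition 4.6,
$$\|(\bar K\mp\omega)\Psi_\pm\|\lesssim n^{10}+n^{-1/10}\omega\lesssim n^{-1/10}\omega .$$
In Lemma 4.7, the quantity $\rho$ is polynomially bounded and does not depend on $\Lambda$. So we can choose a polynomial $\Lambda$ for which the squared error there is $O(n^{-1/10})$ for all $t\le\pi/\omega$.

The norms in Lemma 4.2 are now polynomially bounded and do not depend on $\Gamma$. So we can choose a polynomial $\Gamma$ for which that error is $O(1/n)$. Thus
$$e^{-itH}\Psi_\pm=e^{\mp i\omega t}e^{-it\Lambda L}\Psi_\pm+O(n^{-1/20}).$$
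Since $\|L\Psi_\pm\|=O(E)$, equation (4.3) gives $e^{-it\Lambda L}\Psi_\pm=\Psi_\pm+O(1/n)$ at the stated times. The theorem now follows from
$$\psi_{x_0}=\frac{\Psi_++\Psi_-}{\sqrt2}+O(1/n),\qquad\varsigma\,\psi_{x_*}=\frac{\Psi_+-\Psi_-}{\sqrt2}+O(1/n).$$
∎

*Proof of Proposition 4.8.* By Lemma 4.2, it suffices to simulate $H_Q$ on the product state $\Psi=|0\rangle\otimes\phi$.

**Truncation.** Let $\mathsf P_N$ project onto the span of the $e_k$ with all $k_j\le N$, and let $H_N$ be the compression of $H_Q$ to that span. For unit $f$, put $u=H_Q^{-1}f$. The vector $H_N^{-1}f$ is the projection of $u$ onto the span in the inner product $q$. Using (4.2),
$$0\le\langle f,(H_Q^{-1}-H_N^{-1})f\rangle=q(u-H_N^{-1}f)\le q(u-\mathsf P_Nu)\le\frac P{N^2}\|Lu\|^2\le\frac P{N^2}.$$
By Lemma B.1, a polynomial $N$ makes the truncation error $O(1/n)$.

**Quadrature.** Divide each side of $Q$ into $N'>N$ equal parts. Let $\Sigma$ replace a function on each cell by its midpoint value. In one variable, $\Sigma$ is an isometry on the span of the sines of frequency at most $N$, and also on the span of the cosines, by discrete orthogonality. On these spaces it is within $\pi N/N'$ of the identity. On their $d$-fold tensor products it is therefore within $\pi dN/N'$ of the identity. Hence
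$$\tilde H=\sum_j(\Sigma\partial_j\mathsf P_N)^*\,(\Sigma V)\,(\Sigma\partial_j\mathsf P_N)$$
satisfies $\|\tilde H-H_N\|\lesssim Pd^2N^3/N'$. A polynomial $N'$, and inverse-polynomial accuracy in the values of $V$, make the resulting evolution error $O(1/n)$.

**Implementation.** The map $\Sigma\partial_j\mathsf P_N$ multiplies by $k_j$, and then applies a discrete sine or cosine transform in each coordinate. Each transform acts on a register of polynomial dimension, so it has a circuit of polynomial size. It follows that $\tilde H/(dN^2P)$ has a block encoding that uses two value queries and $\mathrm{poly}(n)$ gates.

Hamiltonian simulation [17] implements $e^{-it\tilde H}$ to error $1/n$ with $O(dN^2Pt+\log n)$ uses of this block encoding. The initial state is a product of $d$ known states of dimension $N$. At the end we apply $\Sigma$, measure the cell, and output a uniform point in it. ∎

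*Proof of Corollary 4.9.* The density $|\psi_{x_*}|^2$ has mass $1-o(1)$ within distance $2\sigma\sqrt d$ of $x_*$. By Proposition 3.1, all such points are hits.

In part 1, we have $\Lambda t_*\in2\pi\mathbb Z$ and $\sin\omega t_*=1$, so Theorem 4.1 gives the claim. In part 2, the times to which Theorem 4.1 applies and at which $\sin^2\omega t\ge1/2$ make up a fraction $\gtrsim1/(nE)$ of $[0,\pi/\omega]$. ∎

*Proof of Theorem 4.10.* Let $K_A$ now denote multiplication by $A$. Up to an additive constant, the box Hamiltonian is again $\Lambda L+K_{F-\bar F}$. Lemmas 4.4, 4.5, 4.7 and B.1 are unchanged. The other steps change as follows.

- **Lemma 4.3.** Odd terms still average to zero, and the remaining average is $-\frac12\sum_jL_j^{-1}$. Its norm on $v\otimes\phi$ is $O(d\sigma^2n^8)=O(n^{10}/E)$.
- **Proposition 4.6.** Equation (C.1) is unchanged, and (C.2) holds with $E$ replaced by $1$. So $\nu$ becomes $\nu/E$. The signal and all the errors are thus divided by $E$.
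- **Lemma 4.2.** Use the form $q(u)=\Lambda\|\nabla u\|^2+\int(F+d^2)|u|^2$, in which $F+d^2-\Gamma W\ge1$. The bound $\int_{\mathcal O}|u|^2\le\delta^4$ now follows directly from $W\ge\delta^4$ on $\mathcal O$. In passing from $u$ to $u_2$, the kinetic term increases by $O(\epsilon)$ as before. The potential term increases by $O(d^2\|u_2-u\|)=O(\epsilon)$.
- **Proposition 4.8.** The truncation bound holds for this form, up to a constant factor. For the quadrature, take $\tilde H=\Lambda L\mathsf P_N+(\Sigma\mathsf P_N)^*(\Sigma F+d^2)(\Sigma\mathsf P_N)$.

The proofs of Theorem 4.1 and Corollary 4.9 now apply with $\omega/E$ in place of $\omega$. ∎

## E Proofs of Results in Section 5.3

*Proof of Corollary 5.3.* Amplify the quantum algorithm until its error is exponentially small, and express it with Hadamard, Toffoli and NOT gates [18]. Copy the answer and run the algorithm backward. A Toffoli gate is a sign gate between two Hadamard gates. So we obtain a circuit, in the sense of Section 2.2, that outputs the solution padded with zeros. Add idle qubits until $T\le n^2$.

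The sign functions of this circuit are explicit, and the classical checker decides whether a given label is $z_*$. Choose $b$ and $\theta$ to be efficiently computable. By Lemma 3.2, $F$ can then be evaluated without knowing the solution. Proposition 3.1, Proposition 4.8 and Corollary 4.9 give the remaining claims. For factoring, use Shor's algorithm [19] and take the sorted list of prime factors as the solution. ∎

*Proof of Corollary 5.4.* The size of the change was noted after (3.1), and the statement about critical points is part of Proposition 3.1. Without ripples, the objective depends only on $a$, which ranges over all of $\{0,1\}^\ell$. A value query can be simulated with $O(1)$ coherent tests "is $y=a$?", and a successful output reveals $a$. The lower bound for unstructured search [20] gives $\Omega(2^{\ell/2})$ queries, and $\ell=(1-o(1))d$. ∎
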